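# How slowly can a mean-field circuit oscillate? A zero-frequency criterion, and logarithmic period bounds without positive loops

Claude

*Autonomous unpublished manuscript*

## Abstract

Parkinsonian rhythms at 3–7 Hz are much slower than the synapses that carry them, and their origin is usually inferred from linear analysis or from simulations at selected gains. This study bounds the period of fully nonlinear oscillations in any finite mean-field circuit with delays, leaky synaptic filters, and nondecreasing response functions whose slopes lie in given ranges. Distinct bounded trajectories are shown to cross at a uniformly positive rate, for all such responses, if and only if none of finitely many extreme linearizations has a real nonnegative root. The period of a rhythm is then at most a constant times its number of peaks and troughs, summed over populations. The criterion holds at all gains exactly when the circuit has no positive loop. In that case the constant is explicit and logarithmic in the gains, and this order is attained. For a fixed number of peaks and troughs, a second bound replaces the gains by the logarithms of the slope ratio and the waveform sharpness. Conversely, a positive loop sharing one path with a delayed negative loop that has a population of its own can generate arbitrarily slow stable rhythms, with fixed piecewise linear responses. Finally, for standard synaptic rates and round-trip delays up to 4 ms, a tonically driven pallidosubthalamic or intrathalamic circuit needs a peak gain above 5000 to produce a 5 Hz rhythm with one peak per cycle. The bounds do not exclude slow envelopes of faster oscillations.

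## 1 Introduction

Rest tremor in Parkinson's disease is accompanied by 3–7 Hz activity in the basal ganglia, thalamus, and cortex. These structures are joined by many feedback loops, so recording the rhythm in a nucleus says little about where it is produced.

Van Albada et al. (2009) approached this problem with a mean-field model of the basal ganglia-thalamocortical system, introduced by van Albada and Robinson (2009). They asked which proposed generators are compatible with the anatomy. The loop between the subthalamic nucleus (STN) and external pallidum (GPe) became unstable near 46 Hz, and the intrathalamic loop near 30 Hz. Rhythms near 5 Hz arose in long loops through the cortex. Together with phase relationships, this pointed to the indirect pathway.

To exclude a short circuit on these grounds, one must know that it cannot oscillate slowly at other gains or at large amplitude. Linear analysis does not show this. Even two fast populations can have limit cycles of arbitrarily long period (Borisyuk and Kirillov, 1992).

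The purpose of this paper is to determine when a nonlinear circuit is forced to keep to its own time scale. Section 2 reviews the hypotheses and earlier mathematical work, and Sec. 3 gives the equations. Section 4 proves a necessary and sufficient criterion for arbitrary wiring. Section 5 derives logarithmic period bounds for circuits without positive loops and applies them to the two short circuits. Section 6 shows that adding a suitably placed positive loop removes all such bounds.

## 2 Background

### 2.1 Possible origins of slow rhythms

Van Albada et al. (2009) distinguished origins in the thalamus, the STN-GPe circuit, corticothalamic loops, and loops through the whole system. The first two proposals usually invoke rebound bursting (Plenz and Kitai, 1999; Terman et al., 2002). The last two rely on transmission around a long pathway (Leblois et al., 2006).

In the mean-field description, the first two circuits contain only negative loops. The other two contain loops of both signs. Tsai et al. (2008) found in simulations of biochemical oscillators that negative feedback alone gives a nearly fixed frequency, whereas added positive feedback makes it widely tunable. Our results give this observation a precise form.

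### 2.2 Earlier mathematical results

Thomas's rules state that multiple steady states require a positive loop and stable oscillations require a negative one (Thomas, 1981; Gouzé, 1998; Snoussi, 1998). Zang et al. (2024) proved a version for threshold-linear rings and applied it to the basal ganglia. Nozari et al. (2022) characterized oscillations in several threshold-linear architectures. These results concern whether a rhythm occurs, rather than its period.

Single loops have a detailed nonlinear theory (Mallet-Paret and Sell, 1996; Pigolotti et al., 2007), which depends on their cyclic structure. For general differential equations, Yorke (1969) bounded the period from below. We know of no earlier upper bound that covers arbitrary wiring.

Two classical theorems are closest to our criterion. Positive principal minors imply that a nonlinear map is injective on a box (Gale and Nikaido, 1965). All solutions of a linear autonomous delay system oscillate if and only if it has no real characteristic root (Arino and Győri, 1989). Theorem 1 is a dynamical counterpart of the first, and a nonlinear counterpart of the second with a uniform rate. The analogous statement about stability is false: stability of all principal submatrices does not imply global stability, even without delays (Sabău, 2026).

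## 3 Dynamical equations

### 3.1 Basic equations

A circuit has $n$ populations and finitely many projections. Projection $j$ runs from population $b(j)$ to population $a(j)$. It has a sign $\sigma_j=\pm1$, a strength $\nu_j$ with $\sigma_j\nu_j\ge0$, and a kernel $h_j$ with Laplace transform

$$\hat h_j(s)=e^{-s\tau_j}\prod_{l=1}^{q_j}(1+s/\alpha_{jl})^{-1},\qquad \tau_j\ge0,\quad q_j\ge1,\quad \alpha_{jl}>0. \tag{1}$$

The projections, signs, and kernels form the *anatomy*. We write $\alpha$ for the smallest rate $\alpha_{jl}$. Each $h_j$ is a probability density of bounded variation. It is positive after $\tau_j$, starts like $(t-\tau_j)^{q_j-1}$, and is $O(e^{-\lambda t})$ for every $\lambda<\alpha$.

The mean potentials obey

$$V_a=I_a+\sum_{j:\,a(j)=a}\nu_j\,h_j*S_{b(j)}(V_{b(j)}), \tag{2}$$

where $I_a$ is a bounded continuous input and $*$ is convolution over the whole past. This includes the spatially uniform model of van Albada et al. (2009). There each projection has two synaptodendritic rates, and those leaving cortical pyramidal cells have two further factors from the damped-wave equation.

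The response functions $S_b$ are arbitrary, except that

$$0\le\rho_b^-\le\frac{S_b(v)-S_b(v')}{v-v'}\le\rho_b^+<\infty \tag{3}$$

on the range of potentials under consideration. Diagonal matrices $\rho$ with $\rho_b\in[\rho_b^-,\rho_b^+]$ form the *slope box*, which has at most $2^n$ corners. Let $k_{ab}$ be the sum of $\nu_jh_j$ over projections from $b$ to $a$. The dispersion function at slopes $\rho$ is

$$\Delta_\rho(s)=\det[1-\hat k(s)\rho].$$

A real root $s\ge0$ represents a zero-frequency instability, or its threshold.

A *loop* is a closed directed path without repeated populations, and self-connections count as loops. Its sign is the product of its $\sigma_j$. Expanding the determinant gives

$$\Delta_\rho(s)=\sum_{\mathcal F}\ \prod_{C\in\mathcal F}\Big[-\prod_{j\in C}\nu_j\rho_{b(j)}\hat h_j(s)\Big], \tag{4}$$

where $\mathcal F$ runs over sets of disjoint loops, including the empty set.

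### 3.2 Deviations and crossings

A *trajectory* is a bounded continuous solution of (2) on $(-\infty,0]$. Steady states, limit cycles, and orbits on chaotic attractors are examples. A *deviation* is a nonzero bounded continuous solution on $(-\infty,0]$ of

$$y=k*(\rho y), \tag{5}$$

where $\rho(t)$ is measurable and lies in the slope box.

The difference of two distinct trajectories with the same input is a deviation, by (3). For constant input, the derivative of a nonconstant trajectory is also a deviation. Indeed, $V$ is Lipschitz because the kernels have bounded variation, and (2) can then be differentiated. No small-amplitude approximation is involved.

A *crossing* is a sign change of one component of $y$. Let $N(D)$ be the number of crossings in $[-D,0]$, summed over populations. The *crossing rate* is

$$\mathcal N=\liminf_{D\to\infty}N(D)/D .$$

An interval containing $N$ crossings splits into at most $N+1$ *windows*, on each of which every component is either nonnegative or nonpositive.

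A *rhythm* is a nonconstant periodic trajectory with constant input. If its period is $P$, then $\mathcal N=N/P$, where $N$ counts crossings per cycle. For $y=\dot V$ these are the peaks and troughs. For $y=V-V^*$, with $V^*$ a steady state, they are the passages through the steady-state potentials. We call the rhythm *simple* if, for one of these choices, each population has at most two crossings per cycle.

Throughout, $|\cdot|$ is the $\ell^1$ norm on $\mathbb R^n$.

## 4 Zero-frequency instabilities and slow activity

**Theorem 1.** *Fix an anatomy, strengths, and a slope box. The following are equivalent.*

*(i) At every corner of the box, $\Delta_\rho(s)>0$ for all real $s\ge0$.*

*(ii) There is $T_0<\infty$ such that every deviation has $\mathcal N\ge1/T_0$.*

*(iii) For all responses satisfying (3), any two distinct trajectories with the same input cross at least once.*

*When these hold, every rhythm with $N$ crossings per cycle has $P\le NT_0$. In particular, simple rhythms have $P\le2nT_0$.*

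Condition (i) places no restriction on complex roots, so the circuit may have strong oscillatory instabilities. If all $\rho_b^-=0$, the corners are obtained by lesioning any set of populations and giving the others their largest slopes.

The proof rests on the following lemma. Averaging a one-signed solution against exponential weights is a classical device (Diekmann and Kaper, 1978; Arino and Győri, 1989). Here it replaces the varying slopes by constant ones in the box, and a continuation along the real axis makes the estimate uniform.

**Lemma 1.** *Let $0<\lambda<\alpha$, and suppose $\Delta_\rho(s)>0$ at every corner for all real $s\ge-\lambda$. Put $k_s(t)=e^{-st}k(t)$. For each $s\ge-\lambda$ there is a finite $A(s)\ge1$ with the following property. If $z$ is continuous, has no crossing on $[0,T]$, and satisfies*

$$z(t)=F(t)+\int_0^tk_s(t-r)\rho(r)z(r)\,dr \tag{6}$$

*with $\rho(r)$ in the box, then $\sup|z|\le A(s)\sup|F|$. The constant does not depend on $T$ or $\rho(\cdot)$.*

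*Proof.* Constants $C$ in this proof are independent of $s$, $T$, and $\rho(\cdot)$. With $\kappa=(\alpha-\lambda)/2$ we have $\|k_s(t)\|\le Ce^{-\kappa t}$. The determinant is affine in each $\rho_b$, so it is positive throughout the box. Since $\hat k(s)\to0$ as $s\to\infty$, compactness gives

$$\|[1-\hat k(s)\rho]^{-1}\|\le C \tag{7}$$

for all $s\ge-\lambda$ and all $\rho$ in the box.

For large $s$ the integral operator in (6) has norm at most $1/2$, and $A(s)=2$ works. It therefore suffices to find $\delta>0$, independent of $s$, such that the claim at $s+\delta$ implies the claim at $s$. Assume $\sup|F|\le1$, and let $M(t)=\max_{[0,t]}|z|$.

Fix $t_0\in[0,T]$ and set

$$w(t)=e^{-2\delta|t-t_0|},\qquad Z=\int_0^Twz\,dt .$$

Because each component of $z$ keeps its sign,

$$|Z|=\int_0^Tw|z|\,dt,\qquad \int_0^Tw\rho z\,dt=\bar\rho Z$$

for some constant $\bar\rho$ in the box. Multiplying (6) by $w$ and integrating yields

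$$[1-\hat k(s)\bar\rho]Z=\int_0^TwF\,dt+\int_0^TE(t)\rho(t)z(t)\,dt,$$

where

$$E(t)=\int_0^\infty k_s(r)[w(t+r)-w(t)]\,dr-\int_{T-t}^\infty k_s(r)w(t+r)\,dr .$$

We have $|w(t+r)-w(t)|\le w(t)(e^{2\delta r}-1)$, and $w\le w(T)$ beyond $T$. For $\delta\le\kappa/4$, it follows that

$$\|E(t)\|\le C\delta\,w(t)+Cw(T)e^{-\kappa(T-t)} .$$

By (7),

$$|Z|\le C/\delta+C\delta|Z|+Cw(T)M(T).$$

Fix $\delta$ so that $C\delta\le1/2$. Since $\|k_s(t_0-t)\|\le Cw(t)$ for $t\le t_0$, Eq. (6) gives $|z(t_0)|\le1+C|Z|$. Hence

$$M(T-L)\le C[1+e^{-2\delta L}M(T)],\qquad 0\le L\le T. \tag{8}$$

Now take $t_0=T-L$. On $[t_0,T]$, the function $e^{-\delta(t-t_0)}z(t)$ solves an equation of the form (6), with kernel $k_{s+\delta}$ and forcing bounded by $1+CM(t_0)$. The claim at $s+\delta$ gives

$$M(T)\le CA(s+\delta)e^{\delta L}[1+M(T-L)]. \tag{9}$$

Insert (8) into (9), and choose $L$ so large that $C^2A(s+\delta)e^{-\delta L}\le1/2$. This bounds $M(T)$ uniformly for $T\ge L$. For $T<L$, the claim at $s+\delta$ directly gives $M(T)\le A(s+\delta)e^{\delta L}$. ∎

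*Proof of Theorem 1.* Assume (i). By continuity, Lemma 1 applies for some $\lambda\in(0,\alpha)$. Consider a bounded continuous solution of the forced equation $y=f+k*(\rho y)$, and define

$$m(t)=\sup_{r\ge0}e^{-\lambda r}|y(t-r)| .$$

Translate a window to $[0,T]$. There $z=e^{\lambda t}y$ solves (6) with $s=-\lambda$ and $|F|\le Cm(0)+e^{\lambda T}\sup|f|$. Thus there is $\Gamma\ge2$ such that, on every window $[t,t+T]$,

$$m(t+T)\le\Gamma\,[\,e^{-\lambda T}m(t)+\sup|f|\,]. \tag{10}$$

For a deviation, $f=0$. If $N(D)$ is finite, applying (10) to successive windows gives

$$0<m(0)\le\Gamma^{N(D)+1}e^{-\lambda D}\sup|y| .$$

This proves (ii) with $T_0=\lambda^{-1}\log\Gamma$. Clearly (ii) implies (iii).

Suppose (i) fails. Since $\Delta_\rho(s)\to1$ as $s\to\infty$, some corner has a real root $s_0\ge0$, with a real null vector $v$. For the responses $S_b(V)=\rho_bV$ and zero input, both $0$ and $e^{s_0t}v$ are trajectories. They never cross, so (iii) fails. ∎

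**Corollary 1.** *An anatomy satisfies the conditions of Theorem 1 for all strengths and slope boxes if and only if it has no positive loop.*

*Proof.* Without positive loops, every term of (4) is nonnegative for real $s\ge0$, and the empty set contributes 1. If there is a positive loop, give it gain 1 and set all other strengths to zero. Then $\Delta_\rho(0)=0$. ∎

Equation (10) also applies to a subcircuit that satisfies (i) and is embedded in a larger system. Let $f$ be the departure of its outside input from a constant, and $y$ its departure from a corresponding steady state. Suppose $y$ is periodic, with $N$ crossings per cycle and $P\ge(N+2)T_0$. Iterating (10) over one cycle, starting at a maximum of $|y|$, gives

$$\max|y|\le2(N+1)\Gamma^{N+1}\sup|f| .$$

Activity this slow therefore requires a time-varying drive from elsewhere.

## 5 Oscillations in circuits without positive loops

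### 5.1 Dependence on gains

The constant obtained in Sec. 4 is too large for numerical use. When all loops are negative, a different argument gives an explicit one. Let $G_j=|\nu_j|\rho^+_{b(j)}$ be the peak gain of projection $j$. For $0<\lambda<\alpha$, put

$$W_j=G_j\hat h_j(-\lambda),\qquad W_C=\prod_{j\in C}W_j,\qquad d_C=\prod_{j\in C}d_{a(j)},$$

where $d_a$ is the number of projections entering $a$.

**Theorem 2.** *Suppose there is no positive loop. Let $0<\lambda<\alpha$ and $W>1$.*

*(a) If $d_CW_C\le W$ for every loop $C$, every deviation satisfies*

$$\mathcal N\ge\frac{\lambda}{2\log W}.$$

*(b) If one population lies on every loop and $\sum_CW_C\le W$, the crossing rate $\mathcal N_0$ of that population alone satisfies*

$$\mathcal N_0\ge\frac{\lambda}{\log W}.$$

The proof traces activity backward in time. Two negative loops together return a signal with its original sign, so not every return to a population forces a crossing. The next lemma shows that at least half of the loops traversed do.

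**Lemma 2.** *Suppose all loops are negative. Label the visits of a walk with signs, multiplying by $\sigma_j$ at each step along $j$. Call two successive visits to the same population a reversal if their labels differ. A walk with at most $N$ reversals decomposes into a path without repeated populations and at most $2N$ loops.*

*Proof.* Erase loops in the order in which they close. When a loop closes at population $a$, associate with it the segment of the original walk since the previous visit to $a$. Any two such segments are nested or have no step in common. Each segment consists exactly of its own loop and the loops of the segments nested inside it. Call the number of these loops its size.

A segment of odd size has negative sign, so its endpoints form a reversal. A segment of even size has a maximal proper subsegment of odd size, and different segments give different subsegments. There are thus at most $N$ odd segments and at most $N$ even ones. ∎

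*Proof of Theorem 2.* For $\epsilon=\pm1$, write $y_a^\epsilon=\max(\epsilon y_a,0)$. Equation (5) implies

$$y_a^\epsilon(t)\le\sum_{j:\,a(j)=a}G_j\int_0^\infty h_j(r)\,y_{b(j)}^{\epsilon\sigma_j}(t-r)\,dr. \tag{11}$$

Shift time so that some $y_a(0)\ne0$, which does not change crossing rates. Fix $D$ with $N=N(D)$ finite. Starting at $(a,0)$, substitute (11) into itself wherever the time is at least $-D$ and the factor $y_b^\epsilon$ is nonzero.

The result is a sum of integrals over backward walks, with visit times $0=t_0>t_1>\cdots$. Each walk stops at the first $t_J<-D$. At every visit, its label is the actual sign of $y$. The first $J-1$ steps therefore contain at most $N$ reversals. By Lemma 2, $J\le n(2N+1)$, so the substitution terminates.

Multiply each integrand by $e^{-\lambda(D+t_J)}\ge1$, and then drop the restrictions on the lags. This gives

$$|y_a(0)|\le e^{-\lambda D}\sup|y|\sum_{\text{walks}}\ \prod_jW_j, \tag{12}$$

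where the walks contain at most $2N$ erased loops before their last step. Along any such walk, $\prod_jd_{a(j)}W_j\le C_0W^{2N}$, with $C_0$ independent of $D$. For each fixed length, the products $\prod_j1/d_{a(j)}$ sum to at most 1. Hence

$$|y_a(0)|\le C_0\,n(2N+1)W^{2N}e^{-\lambda D}\sup|y| .$$

Taking logarithms and letting $D\to\infty$ proves (a).

In (b), removing the common population leaves no loop. Successive visits to it thus enclose exactly one loop and always form a reversal. If it has $N_0$ crossings in $[-D,0]$, each walk consists of at most $N_0$ such loops and a bounded number of other steps. The sum in (12) is at most $C_0(N_0+1)W^{N_0}$, which proves (b). ∎

The logarithm cannot be removed. Consider one self-inhibiting population with $\alpha=1$ and $\tau>0$:

$$\dot V=1-V-G\max\{V(t-\tau),0\}.$$

Start with a nonpositive history and $V(0)=0$. Then $V=1-e^{-t}$ on $[0,\tau]$. For $u=t-\tau\in[0,\tau]$,

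$$V=1-e^{-t}-G[1-(1+u)e^{-u}],\qquad \dot V=e^{-u}(e^{-\tau}-Gu).$$

For large $G$, the potential peaks once and falls to $V(2\tau)\le1-cG$, with $c>0$ depending only on $\tau$. Since $\dot V\le1-V$, it stays negative for a further time at least $\log(cG)$. It then returns to zero with a nonpositive history, and the cycle repeats. Nearby histories join the same orbit.

This is a stable simple rhythm with $P\ge\log G-O(1)$. Theorem 2(b), with $\lambda\to1$, gives $P\le(2+o(1))\log G$.

### 5.2 A bound without connection strengths

Connection strengths are the least certain parameters of a mean-field model. They can be eliminated in favor of two properties of the rhythm itself.

**Theorem 3.** *For every anatomy without positive loops and every $N\ge1$, there is a constant $C_N$, independent of strengths and responses, with the following property. Suppose $0<\rho_b^+\le R\rho_b^-$ for all $b$. Let $y$ be a deviation of period $P$, with at most $N$ crossings per cycle, and suppose each $y_b$ has Lipschitz constant at most $B\max|y_b|$. Then*

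$$P\le C_N\log(2+R+B/\alpha).$$

For a logistic response, the slope is proportional to $Q(1-Q/Q^{\max})$, where $Q$ is the firing rate. With $y=\dot V$, the ratio $R$ is therefore fixed by the range of firing rates and their maxima $Q^{\max}$. The constant $B$ measures the sharpness of the waveform.

*Proof.* Take $\alpha=1$ and $B\ge1$, and discard projections of zero strength.

*Scaling.* Write row $a$ of (5) as a sum of terms equal to zero, treating $-y_a$ as a term with column $a$, negative sign, and zero delay. Term $j$ then has the form $\sigma_jg_jH_jy_{b(j)}$, with $g_j>0$. For the added terms, $H_j$ is the identity. For projections, $H_j$ multiplies by a function with values in $[1,R]$ and then convolves with $h_j$.

A *transversal* selects one term from each row and each column. Choose one that maximizes $\prod g_j$. By duality for the assignment problem, rows and columns can be multiplied by positive constants so that all $g_j\le1$, with equality on this transversal (Olschowka and Neumaier, 1996). Rescaling the components of $y$ preserves the hypotheses. We normalize $\max_{b,t}|y_b(t)|=1$, and call the row containing the transversal term of column $b$ the *row of $b$*.

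*Signs.* We use a standard property of sign-nonsingular matrices (Brualdi and Shader, 1995).

(S) Given signs $s_b$ on a nonempty set $U$ of columns, there is $b\in U$ such that all terms in the row of $b$ with columns in $U$ have the same value of $\sigma_js_{b(j)}$.

Otherwise, the row of each $b\in U$ would contain a term, with column in $U$, that opposes its transversal term. Following these terms gives a cycle of columns, say of length $\ell$. Exchanging terms along it produces another transversal. Its sign in the determinant differs by the factor $(-1)^\ell(-1)^{\ell-1}=-1$. This contradicts (4), whose terms all have the same sign.

*An estimate for one row.* Let $M$ be the number of terms, $q$ the largest filter order, and $\tau$ the largest delay. Put

$$K=2q+4,\qquad J=N+n+M+1,\qquad X=C_0RB,$$

where $C_0$ is large and depends only on the anatomy. Choose $L=O(K^{J+n}\log X)$ so that each $h_j$ has mass at most $X^{-K^{J+n}}$ beyond $\tau_j+L$.

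Fix a row, possibly multiplied by $-1$, and write its terms as $g_jH_jx_j$, where $x_j=\pm y_{b(j)}$. Let $1\le p\le K^{J+n-1}$. The following two conditions cannot both hold at a time $t$:

$$g_jx_j\ge-X^{-Kp}\ \text{ on }[t-\tau_j-L,\ t-\tau_j]\quad\text{for every term of the row}, \tag{13}$$

$$g_j\ge X^{-p}\ \text{ and }\ x_j(t-\tau_j)\ge X^{-p}\quad\text{for some term of the row}. \tag{14}$$

Indeed, under (13) the negative parts of the $x_j$ contribute at most $2MRX^{-Kp}<X^{1-Kp}$ in absolute value. Under (14), the relevant $x_j$ is at least $X^{-p}/2$ for a time $X^{-p}/(2B)$ before $t-\tau_j$. Its positive part contributes at least

$$cX^{-(q+2)p}B^{-q}\ge X^{-(2q+3)p}\ge X^{1-Kp},$$

where $c>0$ depends only on the anatomy. The row could then not sum to zero.

*A long window makes all components small.* Suppose $P\ge NT$, where $T=(n+1)(L+2\tau)$. Then there is a window of length $T$, which we translate to $[0,T]$. Apply (S) repeatedly, using the signs in this window. This orders the columns as $b_1,\dots,b_n$ so that, in the row of $b_i$, the terms with columns $b_i,\dots,b_n$ have one sign. Put $p_i=K^{J+n-i}$. We claim that

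$$|y_{b_i}|<X^{-p_i}\quad\text{on }\ \Lambda_i=[\,i(L+\tau),\ T-i\tau\,].$$

Take $t\in\Lambda_i$, and evaluate the row of $b_i$ at $t$ plus the delay of its transversal term. All intervals in (13) then lie in $\Lambda_{i-1}$. There the terms with columns $b_i,\dots,b_n$ can be taken nonnegative. By induction, the earlier columns are smaller than $X^{-Kp_i}$. So (13) holds with $p=p_i$, and (14) must fail. Since the transversal term has $g_j=1$, the claim follows.

Let $t_0$ be the right endpoint of $\Lambda_n$. Every component is now smaller than $X^{-K^J}$ on $[t_0-\tau-L,\ t_0]$.

*The components cannot recover.* For each $b$, split $[t_0,t_0+P]$ at the crossings of $y_b$, and record the maximum of $|y_b|$ on each piece. These heights and the weights $g_j$ are fewer than $J$ numbers. Hence, for some $p\in\{1,K,\dots,K^{J-1}\}$, none lies strictly between $X^{-Kp}$ and $X^{-p}$.

Let $U$ contain the columns with $\max|y_b|\ge X^{-p}$. It is nonempty by the normalization. For $b\in U$, let $t_b$ be the first time after $t_0$ at which $|y_b|=X^{-p}$, and let $s_b$ be the sign there. Earlier pieces of opposite sign have height below $X^{-p}$, and hence at most $X^{-Kp}$. Therefore

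$$s_by_b\ge-X^{-Kp}\quad\text{on }[t_0-\tau-L,\ t_b].$$

Take the row supplied by (S). Consider its terms with $b(j)\in U$ and $g_j\ge X^{-p}$, which include the transversal term. Let $t$ be the smallest value of $t_{b(j)}+\tau_j$ among them. At time $t$ they all satisfy (13), and one satisfies (14).

Every other term has either $g_j\le X^{-Kp}$ or $\max|y_{b(j)}|\le X^{-Kp}$, so it also satisfies (13). This is a contradiction. Thus $P<N(n+1)(L+2\tau)$, which proves the theorem. ∎

### 5.3 The pallidosubthalamic and intrathalamic circuits

The isolated STN-GPe circuit has two loops, the reciprocal connection and intrapallidal inhibition. Both are negative and pass through the GPe, so Theorem 2(b) applies. Let their peak gains be $G_1$ and $G_2$, and let both loop delays be at most $\tau$. The circuit of thalamic relay and reticular nuclei is the case $G_2=0$.

We take synaptodendritic rates $\alpha=160\ \mathrm{s^{-1}}$ and $\beta=640\ \mathrm{s^{-1}}$, consistent with the value $\sqrt{\alpha\beta}/2\pi=51$ Hz given by van Albada et al. (2009). With $\lambda=128\ \mathrm{s^{-1}}$, each synaptic filter contributes a factor $6.25$ to $W_C$.

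Suppose that under tonic input the circuit has a rhythm of frequency $f$, with at most two GPe (or relay) crossings per cycle. Then $\mathcal N_0\le2f$, and Theorem 2(b) gives

$$G_1+0.16\,G_2\ \ge\ 0.0256\,\exp\!\Big[\lambda\Big(\frac1{2f}-\tau\Big)\Big]. \tag{15}$$

| Loop delay $\tau$ | 4 Hz | 5 Hz | 6 Hz | 7 Hz |
|---|---|---|---|---|
| 4 ms | $1.3\times10^5$ | 5500 | 650 | 140 |
| 12 ms | $4.8\times10^4$ | 1900 | 230 | 50 |

*Table 1. Lower bounds on $G_1+0.16\,G_2$ from Eq. (15), rounded down.*

For comparison, van Albada et al. (2009) obtained a steady-state STN-GPe gain of magnitude 1.1 in their parkinsonian state. If the steady rates are below half their maxima, a fivefold rise in both raises this gain to at most 28. Table 1 holds for every amplitude, threshold, and nondecreasing response, and for stable and unstable rhythms alike.

## 6 Oscillations in circuits with loops of both signs

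Theorem 1 shows that a zero-frequency instability permits trajectories that do not cross. We now show that a positive loop can also produce stable rhythms of unbounded period.

**Theorem 4.** *Suppose the anatomy contains a positive loop and a negative loop whose intersection is a single path, possibly one population. Suppose the negative loop has positive total delay and contains a population outside the positive loop. Then there are fixed strengths, and fixed bounded, continuous, piecewise linear, nondecreasing responses, for which constant inputs produce orbitally asymptotically stable simple rhythms of arbitrarily long period.*

The direct and indirect loops meet these conditions. They share the path from the output nuclei through the thalamus to the cortex. The construction uses the positive loop as a neural integrator (Seung, 1996) and the negative loop to reset it.

*Proof.*

*Construction.* Set all strengths outside the two loops to zero. Replacing $V_a$ by $-V_a$, and $S_a(v)$ by $-S_a(-v)$, reverses the signs of the projections between $a$ and other populations. We may thus make every projection excitatory, except the one by which the negative loop enters the shared path. Give that projection strength $-G$, and the others strength 1.

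Let $V$ be the potential of the first population on the shared path. Give it a small input $\mu>0$ and the response

$$S(V)=\begin{cases}0,&V\le0,\\ V,&0\le V\le1,\\ 2V-1,&1\le V\le2,\\ 3,&V\ge2.\end{cases}$$

Let $x$ be the potential of a population lying only on the negative loop. Its response is $(x-2)^+$, capped above $x=4$. All other responses are the identity on $[-1,4]$ and constant outside it, and all other inputs vanish. Constants can be added to the responses and absorbed in the inputs if nonnegative rates are wanted. The equations become

$$V=\mu+h*S(V)-Y,\qquad Y=G\,h_2*(x-2)^+,\qquad x=h_1*S(V). \tag{16}$$

Here $h$, $h_1$, and $h_2$ have the form (1), and $\tau=\tau_1+\tau_2>0$. For large $G$ the unique steady state has $V^*=3/2+(1/2+\mu)/(2G-1)$. Writing the filters as differential equations makes the circuit a globally Lipschitz system with finite delays.

*The ramp.* While $0<V<1$ and $x<2$, the system is affine. It has ramp solutions $V=\mu(t-\theta)/\bar h$ with $Y=0$, where $\bar h$ is the mean of $h$. Its characteristic roots are filter poles and zeros of $1-\hat h(s)$. The root $0$ is simple, and all others have real part below a fixed negative number.

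By the spectral decomposition for linear delay equations (Hale and Verduyn Lunel, 1993), each state is a ramp state plus a stable remainder. The remainder decays exponentially while the solution stays in this region.

*Ignition.* Start at $t=0$ from the ramp state with $V=1$. In (16), this amounts to taking the past firing rate to be $1+\mu t/\bar h$. Let $V^0$ and $x^0$ denote the solution with $G=0$. Both increase, since the differentiated equation has a nonnegative kernel and a positive past. For $t\ge0$, the function $w=V^0-1$ satisfies

$$w(t)=\frac{\mu}{\bar h}\int_0^\infty h(r)\min\{r,t\}\,dr+2\int_0^th(r)\min\{w(t-r),1\}\,dr .$$

Choose $L_0$ with $\int_0^{L_0}h\ge3/4$. Then $w(L_0)$ is at least a constant times $\mu$, and $w(t+L_0)\ge\frac32\min\{w(t),1\}$. Hence $x^0$ reaches 2 at a time $t_1=O(\log\mu^{-1})$. This occurs within a bounded time after $V^0$ reaches $3/2$.

As $\mu\to0$, the translates $V^0(t_1+\cdot)$ have locally uniform subsequential limits. The derivatives converge too, because the kernels have bounded variation and exponential tails. Each limit is a nondecreasing solution of $V=h*S(V)$ with $x(0)=2$.

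In such a limit, $S(V)$ is not constant on any left half-line. Otherwise forward uniqueness would make the limit a steady state with $V=S(V)=2$, which is impossible. It follows that $\dot V>0$ and $\dot x>0$ everywhere, and that $S(V(0))>x(0)=2$. Consequently, uniformly for small $\mu$:

- $V^0(t_1)\ge3/2+2c$ for some $c>0$.
- $\dot V^0$ and $\dot x^0$ have positive lower bounds on each fixed bounded neighborhood of $t_1$.

*Reset.* Restore $G$, and put $t_2=t_1+\tau_2$. We have $V=V^0$ until $t_2$, and $x=x^0$ until $t_1+\tau$. Fix a small $\varepsilon\in(0,\tau)$ and a large $L$, both independent of $G$ and $\mu$.

The values of $x^0$ on $[t_1,t_1+\tau]$ alone make $Y/G$ uniformly positive on $[t_2+\varepsilon,t_3]$, where $t_3=t_2+\varepsilon+L$. Fix $G$ so large that $Y>4$ on this interval and $V^*<3/2+c$. Then $V<0$ on this interval.

The descent crosses $V^*$ exactly once. To see this, note that $V+Y=\mu+h*S(V)$ has a Lipschitz constant $C_1$ independent of $G$ and $\mu$. For small $\varepsilon$, the inequality $V\le3/2+c$ on $[t_2,t_2+\varepsilon]$ therefore implies $Y\ge c/2$. Also,

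$$\int_0^rh_2\le2\varepsilon h_2(r)\qquad\text{for }\tau_2<r\le\tau_2+\varepsilon .$$

Since $x^0$ increases, this gives $\dot Y\ge Y/(2\varepsilon)$ on $[t_2,t_2+\varepsilon]$. For small $\varepsilon$, it follows that $\dot V\le C_1-c/(4\varepsilon)\le-1$ there whenever $V\le3/2+c$.

After $t_3$, and for as long as $V\le1$,

$$V^+(t)\le\mu+3\int_{t-t_3+L}^\infty h+\int_{t_3}^th(t-r)V^+(r)\,dr .$$

The renewal density $\sum_{i\ge1}h^{*i}$ is bounded, by the location of the roots noted above. Hence

$$V\le C[\mu(1+t-t_3)+e^{-\alpha L/2}].$$

For large $L$, this keeps $V<1/4$ and $x<2$ for a time of order $1/\mu$. Meanwhile $Y$ decays exponentially, so $V\ge\mu/2$ after a further time $O(\log\mu^{-1})$. The solution has thus re-entered the affine region. It converges to a new ramp, which carries it from below $1/4$ back to 1.

*The return map.* Let $\Sigma$ consist of the ramp state with $V=1/2$, plus all stable remainders in a small closed ball. Solutions from $\Sigma$ spend a time of order $1/\mu$ in the affine region. Their differences shrink there by a factor $e^{-c'/\mu}$, for some $c'>0$.

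Ignition and reset take a time $O(\log\mu^{-1})$. By Gronwall's inequality, they enlarge differences by at most a power of $1/\mu$. All solutions from $\Sigma$ therefore follow the excursion just described and return to $\Sigma$. The return time is an affine function of the state on re-entry, with Lipschitz constant $O(1/\mu)$. For small $\mu$ the return map is thus a contraction. Its fixed point is an orbitally asymptotically stable rhythm, with period of order $1/\mu$.

This rhythm is exponentially close to the reference excursion in both $V$ and $\dot V$. It therefore crosses $V^*$ exactly twice per cycle. Every other population on the loops is obtained from $V$ through filters and nondecreasing maps. The maps add no crossings. Neither do the filters, by Rolle's theorem applied to each first-order factor. The rhythm is therefore simple. ∎

## 7 Summary and discussion

We have determined when the nonlinear dynamics of a mean-field circuit must cross, or change direction, at a minimum rate.

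*Outcomes*

(i) For arbitrary wiring and given slope ranges, a uniform crossing rate holds exactly when no corner linearization has a real nonnegative root. Only the real axis needs to be examined.

(ii) The test is passed at all gains exactly when there is no positive loop. The time per crossing is then at most logarithmic in the gains, and a stable example attains this order.

(iii) Without positive loops, and for a fixed number of crossings per cycle, the period is also bounded logarithmically by the slope ratio and waveform sharpness, whatever the strengths.

(iv) A positive and a negative loop arranged as in Theorem 4 can generate arbitrarily slow stable simple rhythms at fixed gains. For such circuits, a long period is not by itself evidence of a long delay.

(v) With the synaptic rates and delays of Sec. 5.3, the isolated pallidosubthalamic and intrathalamic circuits need peak gains of order $10^3$ or more to generate a simple 5 Hz rhythm. This extends the linear findings of van Albada et al. (2009) to all amplitudes.

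*Wider context and future directions*

Outcome (v) is a statement about mean-field dynamics. It does not conflict with slow rhythms in conductance-based models (Terman et al., 2002). Rebound currents supply positive feedback and slow kinetics, and dividing a nucleus into mutually inhibiting clusters creates positive loops. Our results indicate why such ingredients are needed for a local origin of tremor. They do not decide between the indirect, hyperdirect, and corticothalamic loops.

There are four main limitations. The bounds count all crossings, so they allow slow modulation of a faster oscillation. The constants in Theorems 1 and 3 are far too large for numerical work, for which Theorem 2 should be used. Theorem 4 uses piecewise linear responses and a particular arrangement of loops, and we do not claim that every circuit failing the test of Theorem 1 has slow periodic orbits. Finally, spatially nonuniform cortical activity has not been treated. Extending Theorem 4 to logistic responses, and Theorem 1 to neural fields, would be natural next steps.
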